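\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{\bf Estimation of Demand Models with Interactive Fixed Effects and Endogenous Prices without External Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the logit demand model with interactive fixed effects of Moon, Shum and Weidner (2018) when price remains endogenous given the factors and no instrument is observed. The numbers of products $J$ and markets $T$ grow proportionally. Idiosyncratic demand shocks are independent across product-market cells, and each moves only the price of its own cell, up to a remainder of approximately low rank. The number and strength of the factors are unknown.

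Suppose that mean utilities are observed, as in plain logit, and that price and shock have a constant covariance. Then the limiting spectrum of the price matrix guarantees consistent estimation of the price coefficient if and only if it is not a Marchenko--Pastur law. The rate is $\sqrt{JT}$ when prices are bounded, the remainder is zero and a bound on the number of factors is known.

We then allow an unknown taste distribution and heteroscedasticity, in a bounded design where cost shocks are shared within small unobserved regions. A leave-one-out ridge estimator converges to the set that the cost shocks would identify as observed instruments. A primitive condition makes this set a point. With parametric tastes, strong factors, smoothness and a rank condition, a bias corrected version is asymptotically normal.
\end{abstract}

\section{Introduction}

Estimating the demand model of Berry, Levinsohn and Pakes (1995) requires instruments for price, and these are scarce. Hausman (1997) used the prices of the same product in other markets, on the grounds that markets share cost shocks. Bresnahan (1997) objected that markets also share demand shocks, such as national advertising.

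Moon, Shum and Weidner (2018, hereafter MSW) model shared demand shocks as interactive fixed effects. They hope that this makes price instruments unnecessary, and they suggest that it may otherwise shield Hausman instruments from the objection. The first possibility requires price to be exogenous given the factors. The second is left as a suggestion, and it faces an obstacle: fixed effects that absorb nationwide demand shocks can also absorb nationwide cost shocks. For example, once product means are removed, the average price in the other markets is exactly $-1/(T-1)$ times the demeaned endogenous price.

We ask when a panel of prices and shares reveals demand in this situation. We keep the MSW assumption that the idiosyncratic demand shocks $e_{jt}$ are independent across cells, which excludes regional demand shocks. Price may depend on its own $e_{jt}$. The researcher observes no cost shifter and does not know which markets or products share costs. We obtain three results.

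First, suppose that mean utilities are observed and that the covariance between price and shock is constant. Then the answer can be read from the eigenvalues of the price matrix (Theorem~\ref{th:id}). If their limiting distribution is anything other than a Marchenko--Pastur law, a closed-form estimator is consistent. It tolerates any $o(T)$ number of demand factors, weak or strong. If the limit is Marchenko--Pastur, no estimator is consistent for all designs with that limit. Moreover, at every such design with Gaussian shocks that enter price linearly, rotation invariant statistics cannot rule out any value of the coefficient.

Second, we treat the random coefficients model with a nonparametric taste distribution. Nationwide demand shocks may be any bounded function of latent product and market types. When cost shocks are shared within small regions, our estimator converges to the set identified by the infeasible moment condition that conditions on the cost shocks and the types (Theorem~\ref{th:con}). This set is a point if, for instance, price is the product of a continuously varying regional component and an endogenous local component. MSW need a high-level condition that compares the explanatory power of instruments and factors. No such comparison appears here.

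Third, for parametric tastes and strong factors we give a $\sqrt{JT}$-consistent, asymptotically normal estimator and a consistent variance estimator (Theorem~\ref{th:clt}). This result uses smoothness conditions and the usual rank condition.

The first result is a matrix counterpart of the theorem of Reiers\o l (1950), in which a mismeasured regressor is harmless unless it is normal. Its closest antecedent is the free component analysis of Wu and Nadakuditi (2019). They unmix freely independent matrices when at most one has a Marchenko--Pastur spectrum. We do not assume a linear mixture of free sources, and we add fixed effects, rates and nonlinear demand.

Other panel methods use observed instruments (MSW; Hong, Su and Jiang, 2023), a known ordering of the observations (Griliches and Hausman, 1986), or factors that are excluded from the error (Bai and Ng, 2010). A recent preprint (arXiv:2612.21272) treats endogeneity and interactive effects in short linear panels through covariance structures. Borusyak, Chen, Hull and Lei (2026) dispense with exogenous characteristics but retain price instruments.

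Our construction draws on several known ideas. Leave-one-out and ridge first stages are due to Angrist, Imbens and Krueger (1999) and Hansen and Kozbur (2014). Armstrong, Weidner and Zeleneev (2023) neutralize factors of any strength by weights with small spectral norm, for exogenous regressors. Divergence-free functions, which are uncorrelated with the noise in their argument, appear in Ma and Ping (2017). The partially linear form of log shares, and its use for identifying tastes with many products, come from Lu, Shi and Tao (2023).

Section~2 sets out the model and Section~3 gives the identification theorem. Section~4 defines the general estimator, whose asymptotic properties are in Section~5. Section~6 concludes. Formulas for inference and all proofs are in the appendix.

\subsection*{Notation}

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $\ip{A}{B}=\Tr(A'B)$, so that $|\ip AB|\le\|A\|\|B\|_*$, and $\circ$ for the entrywise product. All limits have $J,T\to\infty$ with $J/T\to\kappa^2\in(0,\infty)$. Constants $C$ do not depend on $J$ or $T$. We abbreviate ``with probability approaching one'' by wpa1.

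\section{Model}

Product $j$ has characteristics $X_{jt}\in\R^K$ in market $t$, one of which is its price $p_{jt}$. Its share is
\begin{equation}\label{shares}
s_{jt}=\int\frac{J^{-1}\exp(\delta_{jt}+X_{jt}'v)}{1+J^{-1}\sum_{l=1}^J\exp(\delta_{lt}+X_{lt}'v)}\,dG^0(v),
\qquad \delta_{jt}=X_{jt}'\beta^0+\xi_{jt}.
\end{equation}
The factor $J^{-1}$ shifts all mean utilities by a constant and is only a normalization. We observe $s$ and $X$. For any taste distribution $G$, the share equations have a unique solution $\delta_{jt}(G)$ (Berry, 1994). For $\theta=(\beta,G)$, let $\xi(\theta)$ be the $J\times T$ matrix with entries $\delta_{jt}(G)-X_{jt}'\beta$.

The unobserved characteristic is $\xi=\Gamma+e$. MSW take $\Gamma=\lambda f'$ with known rank. We use a wider class, and call a random $J\times T$ matrix $\Gamma$ \emph{factor-like} if
\[
\|\Gamma\|_*=o_p(T^{3/2}).
\]
Since $\|\Gamma\|_*\le\sqrt{\operatorname{rank}\Gamma}\,\|\Gamma\|_F$, this holds if $\Gamma$ has rank $o(T)$ and bounded mean square. It also holds if the mean square tends to zero. Finally, it holds if $\Gamma_{jt}$ is a bounded measurable function of iid product and market types (see the proof of Lemma~\ref{lem:regions}).

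\section{Identification}

In this section price is the only regressor and $G^0$ is known, so that $\delta$ is observed:
\begin{equation}\label{linear}
\delta=\beta^0p+\Gamma+e .
\end{equation}
Characteristics that do not vary across markets are part of $\Gamma$. The results apply to any linear panel model of this form.

\begin{assumption}[\bf Assumptions for Identification]\label{ass:id}
There are a $\sigma$-field $\cC$ and a decomposition $p=p^\circ+\Delta$ such that:
\begin{itemize}
\item[(i)] $\Gamma$ and $\Delta$ are factor-like, and $\|p\|_F=O_p(T)$.
\item[(ii)] Given $\cC$, the pairs $(p^\circ_{jt},e_{jt})$ are independent across $(j,t)$, their fourth moments are at most $C$, and $\E(e_{jt}\mid\cC)=0$.
\item[(iii)] $\E(p^\circ_{jt}e_{jt}\mid\cC)=\sigma$ for all $j,t$, where $\sigma$ is unknown.
\item[(iv)] The empirical distribution of the eigenvalues of $pp'/T$ converges weakly, in probability, to a non-random law $\mu$.
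\end{itemize}
\end{assumption}

Let $g(z)=\int(y+z)^{-1}\mu(dy)$ for $z>0$. The Marchenko--Pastur law ${\rm MP}(v)$, $v\ge0$, is the limit obtained when $p$ has iid entries with variance $v$. Its transform $g$ is the unique positive solution of $1-zg=vg\,(1-\kappa^2+\kappa^2zg)$. Since $g$ on an interval determines $\mu$, the function
\begin{equation}\label{vmu}
v_\mu(z)=\frac{1-zg(z)}{g(z)\,[1-\kappa^2+\kappa^2zg(z)]}
\end{equation}
is constant on an interval if and only if $\mu$ is a Marchenko--Pastur law.

For a $J\times T$ matrix $V$ and $\eta>0$, put $x=V/\sqrt T$ and
\begin{equation}\label{ABA}
A=\eta(xx'+\eta^2I)^{-1},\qquad \tilde A=\eta(x'x+\eta^2I)^{-1},\qquad B=x(x'x+\eta^2I)^{-1}.
\end{equation}
Define
\[
\bar U(V,\eta)=\frac{\sqrt T\,B}{(\Tr A/J)(\Tr\tilde A/T)},\qquad
\bar Z(\eta)=\bar U(p,\eta)-\bar U(p,1).
\]
We weight the candidate instruments $\bar Z(\eta)$ by their first stages $\pi(\eta)=\ip{\bar Z(\eta)}{p}/JT$, and set
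\begin{equation}\label{betahat}
Z^*=\int_1^2\pi(\eta)\bar Z(\eta)\,d\eta,\qquad
\tilde\beta=\frac{\ip{Z^*}{\delta}}{\ip{Z^*}{p}},\qquad
\widehat\beta=\frac{\ip{Z^*}{\delta-\widehat\Gamma}}{\ip{Z^*}{p}} .
\end{equation}
Here $\widehat\Gamma$ is the singular value decomposition of $\delta-\tilde\beta p$ truncated at a fixed rank $\bar R$.

\begin{theorem}[\bf Identification]\label{th:id}
Let \eqref{linear} and Assumption~\ref{ass:id} hold.
\begin{itemize}
\item[(a)] If $\mu$ is not a Marchenko--Pastur law, then $\tilde\beta\to_p\beta^0$. If in addition $\Delta=0$, $|p_{jt}|\le C$, $\operatorname{rank}\Gamma\le\bar R$ and $\|\Gamma\|=O_p(T)$, then $\widehat\beta-\beta^0=O_p(1/\sqrt{JT})$.
\item[(b)] If $\mu$ is a Marchenko--Pastur law, then no estimator based on $(\delta,p)$ is consistent for all designs that satisfy Assumption~\ref{ass:id} with this $\mu$.
\item[(c)] Suppose that $\mu$ is a Marchenko--Pastur law, that $e$ has iid normal entries, and that $p=W+\rho e$ with $\rho$ constant and $W$ independent of $e$. Let $O_1$ and $O_2$ be uniformly distributed orthogonal matrices, independent of each other and of the model. Then $(O_1\delta O_2',O_1pO_2')$ satisfies \eqref{linear} and Assumption~\ref{ass:id} with every coefficient $\beta\in\R$.
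\end{itemize}
\end{theorem}

The idea behind (a) is that $\ip{\bar U(p,\eta)}{e}/JT$ tends to $\sigma$ for every $\eta$, while the small spectral norm of $\bar U$ eliminates $\Gamma$. Hence
\[
\frac{\ip{\bar U(p,\eta)}{\delta}}{JT}\;\to_p\;\beta^0\,v_\mu(\eta^2)+\sigma .
\]
The slope $\beta^0$ can be separated from the endogeneity term $\sigma$ exactly when $v_\mu$ varies.

\subsection{Discussion of the Identification Conditions}

The $\sigma$-field $\cC$ contains the cost shocks, whose dependence across products and markets is unrestricted. Part (ii) of Assumption~\ref{ass:id} allows a seller to react nonlinearly to its own demand shock. It also allows unobserved local promotions, local costs that are correlated with $e_{jt}$, and independent measurement error in price. Part (iii) is dropped in the next two sections.

The remainder $\Delta$ accommodates reactions to the shocks of other products. Consider plain logit with bounded mean utilities and full-information Bertrand pricing under any ownership structure. A firm with $J_F$ products and total share $S_{Ft}\le CJ_F/J$ charges the markup $1/[|\beta^0|(1-S_{Ft})]$. Its excess over $1/|\beta^0|$ is a rank one matrix of norm at most $C\sqrt{J_FT}\,J_F/J$. Summing over firms, the markup matrix has nuclear norm $O(T)$. Only marginal cost then needs to satisfy parts (ii) and (iii).

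For an example of (a), let $p_{jt}$ be a factor-like term plus a regional shock and a local shock. Let these two shocks be independent, bounded, centered and iid, and let each region contain $q\ge2$ markets. If the regional shock has variance $v_w>0$, a moment calculation gives
\[
\int y^2\mu(dy)-(1+\kappa^2)\Big(\int y\,\mu(dy)\Big)^2=\kappa^2(q-1)v_w^2>0 .
\]
The left side vanishes for every Marchenko--Pastur law. By contrast, nationwide cost factors do not change $\mu$. Our instruments therefore draw their power from cost shocks that are shared but not pervasive.

Under the conditions of (c), any rotation invariant statistic has the same distribution as in a design with an arbitrary coefficient. Least squares with interactive fixed effects is such a statistic. Parts (b) and (c) leave room for identification from further restrictions, such as a known number of factors or conditions on higher moments.

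\section{Leave-One-Out Ridge Estimator}

With unknown tastes the model is nonlinear, and a constant covariance is no longer natural. We therefore replace $\bar U$ by a version that needs no such restriction. For each cell of $V$, regress market $t$ on the other markets by ridge, using all products except $j$. The residual for product $j$ is
\begin{equation}\label{ridge}
U_{jt}(V,\eta)=V_{jt}-V_{j,-t}\big(V_{-j,-t}'V_{-j,-t}+T\eta^2I\big)^{-1}V_{-j,-t}'V_{-j,t}.
\end{equation}
Let $a_j=A_{jj}$ and $\tilde a_t=\tilde A_{tt}$. Lemma~\ref{lem:schur} shows that
\begin{equation}\label{closed}
U_{jt}(V,\eta)=\frac{\sqrt T\,B_{jt}}{a_j\tilde a_t+B_{jt}^2},
\end{equation}
so one singular value decomposition delivers all $JT$ regressions. Define
\[
Z(V,\eta)=U(V,\eta)-U(V,1),\qquad Q(V)=\frac1{JT}\int_1^2\big|\ip{Z(V,\eta)}{V}\big|\,d\eta .
\]
The entry $Z_{jt}(p,\eta)$ is a Hausman instrument with estimated weights, and it does not involve $p_{jt}$. Pervasive factors are predicted almost equally well under both penalties, so they cancel. The criterion $Q(V)$ measures the predictability of $V$ that remains.

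{\bf Definition:} the estimator $\tilde\theta$ minimizes $Q(\xi(\theta))$ over the parameter set $\Theta$.

For inference, let $G=G_\alpha$ and $\theta=(\alpha,\beta)$ be finite dimensional. Choose matrices $V_1,\dots,V_M$ whose entries are functions of $X_{jt}$, such as $p_{jt}$ and $p_{jt}^2$, and penalties $\eta_m\in(1,2]$. Put $Z_m=Z(V_m,\eta_m)$ and
\[
\mathcal M(E)=\frac1{JT}\big(\ip{Z_m}{E}\big)_{m\le M},\qquad
\Pi(\theta)=-\frac{\partial\mathcal M(\xi(\theta))}{\partial\theta'} .
\]
Let $\widehat e(\theta)$ be $\xi(\theta)$ with all singular values above $T^{3/4}$ set to zero. For a fixed positive definite weight matrix $\mathcal W$, compute
\begin{align*}
&\text{Step 1:}&&\theta_1\in\operatorname*{argmin}_{\theta\in\Theta}\big\{Q(\xi(\theta))+\|\mathcal M(\xi(\theta))\|\big\},\\
&&&\widehat\Lambda=[\Pi(\theta_1)'\mathcal W\Pi(\theta_1)]^{-1}\Pi(\theta_1)'\mathcal W,\\
&\text{Step 2:}&&\theta_2=\theta_1+\widehat\Lambda\,\mathcal M(\widehat e(\theta_1)),\\
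&\text{Step 3:}&&\widehat\theta=\theta_2+\widehat\Lambda\,\big[\mathcal M(\widehat e(\theta_2))+\widehat b/JT\big].
\end{align*}
The bias correction $\widehat b$ is given in Appendix~\ref{app:details}.

\section{Consistency and Asymptotic Distribution}

\begin{assumption}[\bf Assumptions for Consistency]\label{ass:con}\
\begin{itemize}
\item[(i)] The markets are partitioned into non-random regions, each containing between $2$ and $q$ markets, with $q$ fixed. Market $t$ lies in region $r(t)$.
\item[(ii)] The product types $\lambda_j$, market types $f_t$, cost shocks $w_{jr}$ and local shocks $\omega_{jt}$ are four mutually independent iid families. For a fixed bounded measurable function $\Phi$,
\[
(X^\circ_{jt},\xi_{jt})=\Phi(\lambda_j,f_t,w_{j,r(t)},\omega_{jt}).
\]
The $X_{jt}$ are uniformly bounded, and $\sum_{j,t}\|X_{jt}-X^\circ_{jt}\|^2=o_p(JT)$.
\item[(iii)] $\E(\xi_{jt}\mid\lambda_j,f_t,w_{j,r(t)})=\E(\xi_{jt}\mid\lambda_j,f_t)$.
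\item[(iv)] $\Theta$ contains $\theta^0$ and is compact, with the weak topology on $G$. For every $k$, we have $\sup_\Theta\int \exp(k\|v\|)\,dG(v)<\infty$.
\end{itemize}
\end{assumption}

The partition, the types, the shocks and $\Phi$ are all unknown. Part (iii) is the exclusion restriction for the cost shock. Part (iv) admits normal distributions with bounded covariance matrices, and it admits all distributions on a given compact set.

Lemma~\ref{lem:inverse} shows that the share inversion has a large-$J$ limit,
\[
\xi^\infty_{jt}(\theta)=\xi_{jt}+h_\theta(X^\circ_{jt},f_t),
\]
with $h_\theta$ defined in \eqref{htheta}. A researcher who observed the types and used the cost shocks as instruments would identify the set
\[
\Theta_I=\Big\{\theta\in\Theta:\ \E[\xi^\infty_{jt}(\theta)\mid\lambda_j,f_t,w_{j,r(t)}]=\E[\xi^\infty_{jt}(\theta)\mid\lambda_j,f_t]\ \text{a.s.}\Big\}.
\]

\begin{theorem}[\bf Consistency]\label{th:con}
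Let \eqref{shares} and Assumption~\ref{ass:con} hold.
\begin{itemize}
\item[(a)] $Q(\xi(\theta))\to_p0$ if and only if $\theta\in\Theta_I$. The distance from $\tilde\theta$ to $\Theta_I$ tends to zero in probability.
\item[(b)] Suppose also that every $G$ in $\Theta$ has mean zero, and that
\[
X^\circ_{jt}=\bar X(\lambda_j,f_t,w_{j,r(t)})\circ\zeta(\lambda_j,f_t,\omega_{jt}),
\]
where $\zeta$ is bounded with positive entries. Suppose that, with positive probability, the support of $\bar X$ given $(\lambda_j,f_t)$ has non-empty interior in $\R^K$. Then $\Theta_I=\{\theta^0\}$, so $\tilde\theta$ is consistent for $(\beta^0,G^0)$.
\end{itemize}
\end{theorem}

In (b), the local multiplier $\zeta$ may depend on the demand shock in any way. The leading case is $K=1$, with a random coefficient on price. For $K>1$ the regional shocks must move all $K$ regressors. Market-invariant characteristics without random coefficients are absorbed by the product type.

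\begin{theorem}[\bf Asymptotic Distribution]\label{th:clt}
Let Assumption~\ref{ass:con} hold with $\Theta_I=\{\theta^0\}$, for a continuous one-to-one parametrization of $\Theta$ by a compact Euclidean set with $\theta^0$ in its interior. Let Assumption~\ref{ass:clt} in the appendix hold. Then
\[
\sqrt{JT}\,(\widehat\theta-\theta^0)\to_d\mathcal N(0,\Lambda\Omega\Lambda'),\qquad \Lambda=(\Pi'\mathcal W\Pi)^{-1}\Pi'\mathcal W,
\]
and $\widehat\Lambda\widehat\Omega\widehat\Lambda'\to_p\Lambda\Omega\Lambda'$. The matrices $\Pi$, $\Omega$ and $\widehat\Omega$ are defined in Appendix~\ref{app:details}.
\end{theorem}

Assumption~\ref{ass:clt} requires a fixed but unknown number of strong factors, smoothness, and a rank condition. It also requires each $V_{m,jt}$ to depend only on $\cC$ and the shocks of its own cell. Variances and covariances may differ freely across cells. Assumption~\ref{ass:con} serves only to make Step~1 consistent, and any starting value with error $O_p(T^{-1/2})$ can replace $\theta_1$.

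\section{Conclusion}

Under interactive fixed effects and independent idiosyncratic shocks, prices in other markets can identify demand even when the cost structure and the number of demand factors are unknown. In the linear model with constant covariance, the spectrum of the price matrix guarantees this unless it is Marchenko--Pastur. In the regional design, unobserved cost shocks deliver the same identified set as they would as observed instruments.

We have not studied efficiency or finite sample performance. Demand shocks that are correlated within regions would invalidate our instruments, as they do other Hausman instruments.

\appendix

\section{Details for Theorem~\ref{th:clt}}\label{app:details}

Let $P$ and $\tilde P$ be the projectors onto the column and row spaces of $\Gamma$.

\begin{assumption}\label{ass:clt}
There is a $\sigma$-field $\cC$ such that $\xi=\Gamma+e$ and:
\begin{itemize}
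\item[(i)] Given $\cC$, each vector $(e_{jt},V_{1,jt},\dots,V_{M,jt})$ is a $C^2$ function of a standard normal vector of fixed dimension. These normal vectors are independent across cells. The functions may depend on the cell and on $\cC$, and they and their first two derivatives are bounded by $C$. Also, $\E(e_{jt}\mid\cC)=0$.
\item[(ii)] $\Gamma$ is $\cC$-measurable. Wpa1 it has a fixed rank $R$, its non-zero singular values lie in $[T/C,CT]$, and the diagonal entries of $P$ and $\tilde P$ are at most $C/T$.
\item[(iii)] $\xi(\theta)$ is $C^2$ in a neighborhood of $\theta^0$. Its first and second derivatives have Frobenius norms $O_p(T)$, uniformly in that neighborhood.
\item[(iv)] $\Pi(\theta^0)\to_p\Pi$ and $\operatorname{Var}(\sqrt{JT}\mathcal M(e)\mid\cC)\to_p\Omega$. Both limits are non-random, $\Pi$ has full column rank and $\Omega$ is positive definite.
\end{itemize}
\end{assumption}

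With $A$ and $\tilde A$ computed from $V_m$ at $\eta$, let
\[
k_{mj}(\eta)=\big[P\diag(a)^{-1}A\big]_{jj},\qquad
\tilde k_{mt}(\eta)=\big[\tilde P\diag(\tilde a)^{-1}\tilde A\big]_{tt},
\]
and
\[
b_m=\sum_{j,t}\big[k_{mj}(\eta_m)-k_{mj}(1)+\tilde k_{mt}(\eta_m)-\tilde k_{mt}(1)\big]\,e_{jt}V_{m,jt}.
\]
The estimator $\widehat b_m$ replaces $e$ by $\widehat e=\widehat e(\theta_2)$. It replaces $P$ and $\tilde P$ by the projectors onto the singular vectors that were removed from $\xi(\theta_2)$.

Let $D_m$ be the $JT\times JT$ Jacobian of $V\mapsto Z(V,\eta_m)$ at $V_m$. With $i$ running over cells,
\begin{equation}\label{Omegahat}
JT\,\widehat\Omega_{mn}=\sum_i\widehat e_i^{\,2}Z_{m,i}Z_{n,i}
+\Tr\big[\diag(\widehat e\circ V_n)\,D_m\diag(\widehat e\circ V_m)\,D_n\big].
\end{equation}
Here $\diag(E)$ is the $JT\times JT$ diagonal matrix of the entries of $E$. The second term accounts for the estimation of the Hausman weights.

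\section{Proofs}

Cells $(j,t)$ are also indexed by $i$ and $l$. Let $\cV$ be the set of $J\times T$ matrices whose entries are bounded by a given constant. Unless stated otherwise, $\eta\in[1,2]$ and all bounds are uniform in $\eta$. We write $u=U/\sqrt T$, and $\hat x=x-u$ for the scaled ridge prediction.

\subsection{Preliminary Lemmas}

Direct multiplication shows that
\[
H:=\begin{pmatrix}\eta I&x\\-x'&\eta I\end{pmatrix}^{-1}=\begin{pmatrix}A&-B\\B'&\tilde A\end{pmatrix}.
\]
The inverted matrix is $\eta I$ plus a real skew-symmetric matrix. Hence $\|H\|\le1/\operatorname{Re}\eta$ for complex $\eta$ with $\operatorname{Re}\eta>0$.

\begin{lemma}\label{lem:schur}
Formula \eqref{closed} holds. Moreover, $\nu_{jt}=(a_j\tilde a_t+B_{jt}^2)^2/(a_j\tilde a_t)$ lies in $(0,1]$ and does not depend on $V_{jt}$, and $B_{jt}=\nu_{jt}u_{jt}/(1+\nu_{jt}u_{jt}^2)$.
\end{lemma}

\begin{proof}
Let $A_-,\tilde A_-,B_-$ be the matrices \eqref{ABA} computed from $x_{-j,-t}$. Then $\hat x_{jt}=x_{j,-t}B_-'x_{-j,t}$. The Schur complement formula for the block of $H$ belonging to product $j$ and market $t$ gives
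\[
\begin{pmatrix}a_j&-B_{jt}\\B_{jt}&\tilde a_t\end{pmatrix}
=\begin{pmatrix}c_1&u_{jt}\\-u_{jt}&c_2\end{pmatrix}^{-1},\qquad
\begin{aligned}c_1&=\eta+x_{j,-t}\tilde A_-x_{j,-t}',\\ c_2&=\eta+x_{-j,t}'A_-x_{-j,t}.\end{aligned}
\]
Comparing entries and determinants,
\begin{equation}\label{schur}
u_{jt}=B_{jt}(c_1c_2+u_{jt}^2),\qquad a_j\tilde a_t+B_{jt}^2=(c_1c_2+u_{jt}^2)^{-1},\qquad \nu_{jt}=(c_1c_2)^{-1}.
\end{equation}
All claims follow, since $c_1,c_2\ge1$ do not involve $V_{jt}$.
\end{proof}

\begin{lemma}\label{lem:bounds}
For $V,V^*\in\cV$:
\begin{itemize}
\item[(a)] $\|U(V)\|\le C\sqrt T$.
\item[(b)] $\|U(V)-U(V^*)\|_F^2\le C\min\{\|V-V^*\|_F^2,\ \sqrt T\|V-V^*\|_*\}$.
\item[(c)] The second derivative of $U$ in directions $E,E^*$ has Frobenius norm at most $CT^{-1/2}\|E\|_F\|E^*\|_F$.
\item[(d)] $|Q(V)-Q(V^*)|\le C(T^{-3/2}\|V-V^*\|_*)^{1/2}$.
\end{itemize}
Parts (a) and (b) hold for $\bar U$ under the weaker condition $\|V\|_F,\|V^*\|_F\le CT$.
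\end{lemma}

\begin{proof}
The rows and columns of $x$ have bounded norms. By Jensen's inequality, $a_j\ge\eta/(\eta^2+\|x_{j\cdot}\|^2)\ge1/C$, and likewise $\tilde a_t\ge 1/C$. Thus $u_{jt}=F(B_{jt},a_j,\tilde a_t)$ for a smooth $F$ on $[-1,1]\times[1/C,1]^2$ with $F(0,\cdot,\cdot)=0$. Derivatives of $F$ in its last two arguments alone are therefore $O(|B_{jt}|)$. We use repeatedly that the row and column sums of $B\circ B$ are at most one.

(a) We have $u=\diag(a)^{-1}B\diag(\tilde a)^{-1}+N$ with $|N_{jt}|\le CB_{jt}^2$. The absolute row and column sums of $N$ are bounded, so $\|N\|\le C$.

(b) Mark quantities computed from $V^*$ by a star. Then
\[
|u_{jt}-u^*_{jt}|\le C|B_{jt}-B^*_{jt}|+C|B_{jt}|\big(|a_j-a_j^*|+|\tilde a_t-\tilde a_t^*|\big),
\]
so $\|u-u^*\|_F\le C\|H-H^*\|_F$. The resolvent identity gives both $\|H-H^*\|_F\le C\|x-x^*\|_F$ and $\|H-H^*\|_F^2\le2\|H-H^*\|_*\le C\|x-x^*\|_*$.

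(c) Take directions of unit Frobenius norm. The first and second derivatives of $H$ with respect to $V$ have Frobenius norms $O(T^{-1/2})$ and $O(T^{-1})$. Each term in the second derivative of $u_{jt}$ is a bounded multiple of one of the following:
\begin{itemize}
\item a second derivative of $B_{jt}$;
\item $B_{jt}$ times a second derivative of $a_j$ or $\tilde a_t$;
\item a first derivative of $B_{jt}$ times a first derivative of an entry of $H$;
\item $B_{jt}$ times two first derivatives of $a_j$ or $\tilde a_t$.
\end{itemize}
Each resulting matrix has Frobenius norm $O(1/T)$. Multiply by $\sqrt T$.

(d) Use $|\ip ZV-\ip{Z(V^*)}{V^*}|\le\|Z-Z(V^*)\|_F\|V\|_F+\|Z(V^*)\|\|V-V^*\|_*$, together with $\|V-V^*\|_*\le CT^{3/2}$.

For $\bar U$, Jensen's inequality bounds $\Tr A/J$ and $\Tr\tilde A/T$ from below in terms of $\|V\|_F/T$. These averages change by at most $CT^{-1/2}\|H-H^*\|_F$, and $\|B\|_F\le C\sqrt T$. The same conclusions follow.
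\end{proof}

For a function $Z$ on $\cV$, let $Z^{(l)}$ be its value when cell $l$ of $V$ is set to zero, and put $\nabla_lZ=Z-Z^{(l)}$. Call $Z$ \emph{admissible} if $Z_i$ does not depend on $V_i$, $\|Z\|_F\le CT$, and $\|\nabla_lZ\|_F\le C$ for all $l$. By Lemma~\ref{lem:bounds}, $Z(\cdot,\eta)$ is admissible.

\begin{lemma}\label{lem:loo}
Let $(\varepsilon_i,V_i,V_i^\dagger)$ be independent across cells, with $V,V^\dagger\in\cV$, $\E\varepsilon_i=0$ and $\E\varepsilon_i^2\le C$. Let $Z=Z(V)$ and $Z^\dagger=Z^\dagger(V^\dagger)$ be admissible. Then $\E\ip Z\varepsilon=0$,
\begin{equation}\label{cov}
\E\ip Z\varepsilon\ip{Z^\dagger}\varepsilon=\sum_i\E\,\varepsilon_i^2Z_iZ_i^\dagger+\sum_{i\ne l}\E\,\varepsilon_i\varepsilon_l(\nabla_lZ_i)(\nabla_iZ_l^\dagger),
\end{equation}
and $\E\ip Z\varepsilon^2\le CT^2$.
\end{lemma}

\begin{proof}
The mean is zero because $Z_i$ is independent of $\varepsilon_i$. For $i\ne l$,
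\[
Z_iZ^\dagger_l=Z_i^{(l)}Z_l^\dagger+(\nabla_lZ_i)Z_l^{\dagger(i)}+(\nabla_lZ_i)(\nabla_iZ_l^\dagger).
\]
The first term does not involve cell $l$ and the second does not involve cell $i$. This gives \eqref{cov}. For $Z^\dagger=Z$, the last sum in \eqref{cov} is at most $\sum_{i\neq l}\E\varepsilon_i^2(\nabla_lZ_i)^2\le C\sum_l\E\|\nabla_lZ\|_F^2\le CT^2$. The first sum is at most $C\,\E\|Z\|_F^2$.
\end{proof}

\begin{lemma}\label{lem:pooled}
Let $(e_i,V_i)$ be independent across cells, with $V\in\cV$, $\E e_i=0$ and $\E e_i^2\le C$. Put $\sigma_i=\E e_iV_i$. Then
\[
\E\Big|\sqrt T\ip Be-\sum_{j,t}a_j\tilde a_t\sigma_{jt}\Big|\le CT .
\]
\end{lemma}

\begin{proof}
Let $\Psi(u,\nu)=\nu u/(1+\nu u^2)$, so that $B_i=\Psi(x_i-\hat x_i,\nu_i)$. Since $\partial_u\Psi=\nu+O(u^2)$,
\[
\sqrt TB_i=Z_i^\circ+\nu_iV_i+O(\hat x_i^2+1/T),\qquad Z_i^\circ=\sqrt T\,\Psi(-\hat x_i,\nu_i).
\]

We claim that $\nu$ and $Z^\circ$ are admissible. Neither depends on its own cell. Their Frobenius norms are $O(T)$, because the rows and columns of $\hat x=x-u$ have bounded norms. Next, $\|\nabla_lH\|_F+\|\nabla_l\hat x\|_F\le CT^{-1/2}$, and
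\[
|\nabla_l\nu_{jt}|\le C\big(|\nabla_lB_{jt}|+|\nabla_la_j|+|\nabla_l\tilde a_t|\big),\qquad
|\nabla_lZ^\circ_i|\le C\sqrt T\big(|\nabla_l\hat x_i|+|\hat x_i||\nabla_l\nu_i|\big).
\]
Summing squares proves the claim.

By Lemma~\ref{lem:loo}, $\ip{Z^\circ}e$ and $\sum_i\nu_i(e_iV_i-\sigma_i)$ are $O(T)$ in $L^2$. Since $\hat x_i$ is independent of $e_i$, we have $\E\sum_i|e_i|(\hat x_i^2+1/T)\le CT$. Finally, $\nu_{jt}=a_j\tilde a_t+O(B_{jt}^2)$ and $\|B\|_F^2\le CT$.
\end{proof}

\subsection{Proof of Identification}

\begin{proof}[\bf Proof of Theorem~\ref{th:id}]
\emph{Part (a), relevance.} Put $z=\eta^2$ and $g_T=J^{-1}\Tr(xx'+zI)^{-1}$, with $x=p/\sqrt T$. Then
\[
\ip Bx=J(1-zg_T),\qquad \frac{\Tr A}J=\eta g_T,\qquad \frac{\Tr\tilde A}T=\frac1\eta\Big(1-\frac JT+\frac JTzg_T\Big).
\]
Hence $\pi(\eta)\to_pv_\mu(\eta^2)-v_\mu(1)$. Also $\sup_\eta|\pi(\eta)|=O_p(1)$. Therefore $\ip{Z^*}p/JT=\int_1^2\pi^2d\eta$ has a positive probability limit, and $\|Z^*\|=O_p(\sqrt T)$.

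\emph{Part (a), validity.} We have $|\ip{Z^*}\Gamma|\le\|Z^*\|\|\Gamma\|_*=o_p(T^2)$. Moreover, $|\ip{Z^*}e|/JT\le O_p(1)\,\mathcal E(p)$, where
\[
\mathcal E(V)=\Big|\frac{\ip{\bar U(V,1)}e}{JT}-\sigma\Big|+\int_1^2\Big|\frac{\ip{\bar U(V,\eta)}e}{JT}-\sigma\Big|\,d\eta .
\]
Let $p^L$ be $p^\circ$ clipped to $[-L,L]$. The fourth moment bound gives
\[
\E\|p^\circ-p^L\|_F^2\le CT^2/L^2,\qquad |\E(p^L_{jt}e_{jt}\mid\cC)-\sigma|\le C/L.
\]
Restrict attention to the event that $\|p\|_F$, $\|p^\circ\|_F$ and $\|e\|_F$ are at most $C_0T$. Its probability can be made close to one by the choice of $C_0$.

Since $\sum_{j,t}a_j\tilde a_t=\Tr A\Tr\tilde A$, Lemma~\ref{lem:pooled} applied given $\cC$ yields $\mathcal E(p^L)\le C/L+O_p(1/T)$ for fixed $L$. Lemma~\ref{lem:bounds}(b) yields
\[
|\mathcal E(p)-\mathcal E(p^L)|\le C\big(T^{-3/2}\|\Delta\|_*+T^{-1}\|p^\circ-p^L\|_F\big)^{1/2}.
\]
In both bounds $C$ does not depend on $L$. Letting $T\to\infty$ and then $L\to\infty$ gives $\mathcal E(p)=o_p(1)$. Thus $\tilde\beta\to_p\beta^0$.

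\emph{Part (a), rate.} Now no clipping is needed, so $\mathcal E(p)=O_p(1/T)$. As $\|\Gamma\|_*=O_p(T)$, we obtain $\tilde\beta-\beta^0=O_p(T^{-1/2})$.

A matrix with independent centered entries and bounded fourth moments has expected spectral norm $O(\sqrt T)$ (Lata{\l}a, 2005). Hence $E=e+(\beta^0-\tilde\beta)p$ has $\|E\|=O_p(\sqrt T)$. The truncation $\widehat\Gamma$ is a best rank $\bar R$ approximation of $\Gamma+E$ in spectral norm, so $\|\widehat\Gamma-\Gamma\|\le2\|E\|$ and
\begin{equation}\label{nuc}
\|\widehat\Gamma-\Gamma\|_*\le4\bar R\|E\|.
\end{equation}
It follows that $\ip{Z^*}{e+\Gamma-\widehat\Gamma}=O_p(T)$, which is the stated rate.

\emph{Part (b).} For $\mu={\rm MP}(v)$, let $p_{jt}=\pm\sqrt v$ and $e_{jt}=\pm1$ with independent fair signs. Let $\Gamma=\Delta=0$ and let $\cC$ be trivial. For any $\beta$, the same data satisfy Assumption~\ref{ass:id} with coefficient $\beta$ and error $e+(\beta^0-\beta)p$.

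\emph{Part (c).} Let $\mu={\rm MP}(v)$ and $v_e=\rho^2\operatorname{Var}(e_{jt})$. We first show that the spectrum of $WW'/T$ tends to ${\rm MP}(v-v_e)$ in probability. This is trivial if $v_e=0$.

Suppose that it fails. Then we can pick realizations of $W$ along a subsequence with three properties: $\|W\|_F\le CT$; the spectrum of $pp'/T$ given $W$ still tends to $\mu$; and, by tightness, the spectrum of $WW'/T$ tends to some other law $\mu_W$. Theorem~1.1 of Dozier and Silverstein (2007) relates the two limits. For large $z$ it states that
\[
g(z)=\int\frac{\mu_W(dy)}{y/c+cz+v_e(1-\kappa^2)},\qquad c=1+v_e\kappa^2g(z).
\]
In other words, the transform of $\mu_W$ at $z^*=c^2z+cv_e(1-\kappa^2)$ equals $g(z)/c$. Substituting in \eqref{vmu} gives
\[
v_{\mu_W}(z^*)=v_\mu(z)-v_e=v-v_e .
\]
Since $z^*$ ranges over an interval, $\mu_W={\rm MP}(v-v_e)$, a contradiction.

Now write $O_1WO_2'=\tilde O_1\Sigma_W\tilde O_2'$. Here $\Sigma_W$ holds the ordered singular values of $W$, and $\tilde O_1,\tilde O_2$ are independent uniform orthogonal matrices. Let $\Sigma_N$ hold the singular values of an independent matrix with iid $\mathcal N(0,v-v_e)$ entries. Then $N=\tilde O_1\Sigma_N\tilde O_2'$ and $e^*=O_1eO_2'$ are independent matrices with iid normal entries.

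The empirical laws of the singular values in $\Sigma_W/\sqrt T$ and $\Sigma_N/\sqrt T$ have the same weak limit, and their second moments are $O_p(1)$. Their $L^1$ Wasserstein distance therefore tends to zero. This says that $\Delta^*=\tilde O_1(\Sigma_W-\Sigma_N)\tilde O_2'$ is factor-like.

The rotated price is $p^*+\Delta^*$ with $p^*=N+\rho e^*$. For every $\beta$,
\[
O_1(\delta-\beta p)O_2'=\big[O_1\Gamma O_2'+(\beta^0-\beta)\Delta^*\big]+\big[e^*+(\beta^0-\beta)p^*\big].
\]
The first bracket is factor-like. The second bracket and $p^*$ form iid centered normal pairs. So Assumption~\ref{ass:id} holds with $\cC$ trivial.
\end{proof}

\subsection{Proof of Consistency}

Define
\[
\mathcal K(V)=\frac1{JT^2}\sum_{j\ne j'}\sum_{t\ne t'}V_{jt}V_{jt'}V_{j't'}V_{j't}.
\]

\begin{lemma}\label{lem:relevance}
For every $c>0$ there is $c'>0$, independent of $J$ and $T$, such that $V\in\cV$, $\|V\|\le C\sqrt T$ and $|\mathcal K(V)|\ge c$ imply $Q(V)\ge c'$.
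\end{lemma}

\begin{proof}
By \eqref{ridge}, the function $\phi(\eta)=\ip{u}{x}/J$ is analytic on $\operatorname{Re}\eta>0$, and $Q(V)=\int_1^2|\phi(\eta)-\phi(1)|\,d\eta$. On compact subsets of this half-plane, the resolvent bound shows that $c_1$, $c_2$ and $u_{jt}$ are uniformly bounded. The first identity in \eqref{schur} remains valid there and gives $|u_{jt}|\le C|B_{jt}|$. Hence $|\phi|\le C\|B\|_F\|x\|_F/J\le C$ on such sets.

Next put $\gamma=\eta^{-2}$ and $B^\gamma=x(I+\gamma x'x)^{-1}$. Formula \eqref{closed} reads
\[
u_{jt}=\frac{B^\gamma_{jt}}{[(I+\gamma xx')^{-1}]_{jj}\,[(I+\gamma x'x)^{-1}]_{tt}+\gamma(B^\gamma_{jt})^2}.
\]
Because $\|x\|\le C$, the denominator is within $1/2$ of one on a fixed complex disc around $\gamma=0$. So $\phi$ is analytic in $\gamma$ and uniformly bounded on that disc. Its first two Taylor coefficients can be read from \eqref{ridge}, and Cauchy's estimate bounds the rest:
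\begin{equation}\label{expansion}
\phi=\|x\|_F^2/J-\gamma\,\mathcal K(V)+O(\gamma^2),
\end{equation}
uniformly in $V$, $J$ and $T$.

If the lemma were false, there would be a sequence with $Q\to0$ and $|\mathcal K|\ge c$. By Montel's theorem, a subsequence of the functions $\phi$ converges on the half-plane to an analytic limit. The limit is constant on $[1,2]$, hence constant. Comparing \eqref{expansion} at $\gamma$ and $2\gamma$, for small fixed $\gamma>0$, contradicts $|\mathcal K|\ge c$.
\end{proof}

\begin{lemma}\label{lem:regions}
Under Assumption~\ref{ass:con}(i)--(ii), let $V_{jt}=F(\lambda_j,f_t,w_{j,r(t)},\omega_{jt})$ with $F$ bounded. Put $F_0=\E(F\mid\lambda,f)$ and $F_1=\E(F\mid\lambda,f,w)-F_0$. If $F_1=0$ a.s., then $Q(V)\to_p0$. Otherwise $Q(V)\ge c$ wpa1, for some $c>0$.
\end{lemma}

\begin{proof}
Approximate $F_0$ within $\epsilon$ in $L^2$ by a finite sum of products of a function of $\lambda$ and a function of $f$. The approximating matrix has nuclear norm $O_p(T)$. The error matrix has expected nuclear norm at most $C\epsilon T^{3/2}$. So $(F_0(\lambda_j,f_t))$ is factor-like, and by Lemma~\ref{lem:bounds}(d) we may assume $F_0=0$.

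If $F_1=0$, the entries of $V$ are independent and centered given the types and cost shocks. Lemma~\ref{lem:loo} then gives $Q(V)=O_p(1/T)$.

Suppose that $F_1\ne0$. Split the columns of $V$ into $q$ groups, each with at most one market from any region. Given the types, each group has independent, bounded, centered entries. Such a matrix has spectral norm at most $C\sqrt T$ wpa1 (Vershynin, 2018, Theorem~4.4.5). Thus $\|V\|\le C\sqrt T$ wpa1.

Given $f=(f_t)_t$, the rows of $V$ are iid and
\[
\E[\mathcal K(V)\mid f]=\frac{J-1}{T^2}\sum_{t\ne t',\ r(t)=r(t')}\varrho(f_t,f_{t'})^2,\qquad
\varrho(f,f')=\E_{\lambda,w}[F_1(\lambda,f,w)F_1(\lambda,f',w)].
\]
The function $\varrho$ is the kernel of $\mathcal T^*\mathcal T$, where $\mathcal T\neq0$ is the integral operator with kernel $F_1$. So $\E\varrho^2>0$. Take one pair of markets from each of the at least $T/q$ regions. The law of large numbers then bounds the conditional mean away from zero wpa1.

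Finally, $JT^2\mathcal K(V)$ is a U-statistic in the rows. Its kernel is $(\sum_tV_{jt}V_{j't})^2-\sum_tV_{jt}^2V_{j't}^2$. Given the types, $\sum_tV_{jt}V_{j't}$ is a sum over regions of independent, bounded, centered terms. The kernel therefore has second moment $O(T^2)$, and
\[
\operatorname{Var}(\mathcal K(V)\mid f)\le CJ^3T^2/(JT^2)^2\to0 .
\]
Lemma~\ref{lem:relevance} completes the proof.
\end{proof}

We turn to the share inversion. Let $\cX$ be a closed ball containing all $X_{jt}$ and $X^\circ_{jt}$. As $\delta_{jt}$ is bounded, the outside shares are at least some $\epsilon_0>0$. Let $\mathfrak M$ be the weakly compact set of measures on $\cX$ with mass at most $1-\epsilon_0$. Let $m_t\in\mathfrak M$ put mass $s_{jt}$ on $X_{jt}$. Its population counterpart is
\[
m_f(dx)=n_f(dx)\int\frac{\exp(x'v)\,dG^0(v)}{1+\int \exp(y'v)\,n_f(dy)},
\]
where $n_f(dx)=\E[\exp(X_{jt}^{\circ\prime}\beta^0+\xi_{jt})\,1\{X_{jt}^\circ\in dx\}\mid f_t=f]$. For small $\epsilon_0$ it also lies in $\mathfrak M$.

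\begin{lemma}\label{lem:inverse}
Let Assumption~\ref{ass:con} hold. For $m\in\mathfrak M$ and $G$ occurring in $\Theta$, the equation
\begin{equation}\label{psi}
\psi(x)=\log\int\frac{\exp(x'v)}{\mathcal D(v)}\,dG(v),\qquad \mathcal D(v)=1+\int \exp(y'v-\psi(y))\,m(dy),
\end{equation}
has a unique continuous solution $\psi(\cdot\,;m,G)$ on $\R^K$. It is real analytic, and $\psi(0)=\log(1-m(\cX))$. Define
\begin{equation}\label{htheta}
h_\theta(x,f)=\psi(x;m_f,G^0)-\psi(x;m_f,G)-x'(\beta-\beta^0).
\end{equation}
Then $\xi(\theta)$ and $\xi^\infty(\theta)$ have uniformly bounded entries, $h_\theta$ is continuous in $\theta$ uniformly over $x\in\cX$ and $f$, and $\sup_\Theta\|\xi(\theta)-\xi^\infty(\theta)\|_F=o_p(T)$.
\end{lemma}

\begin{proof}
Any solution is the logarithm of an everywhere finite Laplace transform, so it is convex and real analytic. Integrating $1=\exp(-\psi)\exp(\psi)$ against $m$ gives $m(\cX)=\int(1-1/\mathcal D)\,dG$. This is the formula for $\psi(0)$.

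Also $\psi(x)\le\log\int \exp(x'v)\,dG$ and $\psi(x)\ge2\psi(0)-\psi(-x)$. The solutions are thus locally bounded, uniformly in $(m,G)$. By convexity they are locally equi-Lipschitz. By Assumption~\ref{ass:con}(iv), equation \eqref{psi} is preserved under weak limits of $(m,G)$ and locally uniform limits of $\psi$.

Suppose that two solutions differ by a maximum of $c>0$ on $\cX$. Because of the leading one in $\mathcal D$, the ratio of their functions $\mathcal D$ lies strictly between $\exp(-c)$ and $\exp(c)$. The solutions then differ by less than $c$ at every point, a contradiction. This proves uniqueness.

For finitely supported $m$, existence is the inversion theorem of Berry (1994). The Arzel\`a--Ascoli theorem extends existence to all of $\mathfrak M$. Together with uniqueness, it shows that $\psi$ is jointly continuous in $(x,m,G)$. Its restriction to $x\in\cX$ is therefore uniformly continuous.

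The share equations give $\delta_{jt}(G)=\log(Js_{jt})-\psi(X_{jt};m_t,G)$. Hence
\[
\xi_{jt}(\theta)=\xi_{jt}+\psi(X_{jt};m_t,G^0)-\psi(X_{jt};m_t,G)-X_{jt}'(\beta-\beta^0).
\]
Let $n_t$ put mass $J^{-1}\exp(\delta_{jt})$ on $X_{jt}$. Given $f_t$, the pairs $(X^\circ_{jt},\xi_{jt})$ are iid across $j$. By the law of large numbers and Assumption~\ref{ass:con}(ii), the average over $t$ of the bounded Lipschitz distance between $n_t$ and $n_{f_t}$ tends to zero in probability. The same uniformly continuous map sends $n_t$ to $m_t$ and $n_{f_t}$ to $m_{f_t}$. The remaining claims follow from the uniform continuity of $\psi$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:con}]
\emph{Part (a).} By Lemmas~\ref{lem:inverse} and~\ref{lem:bounds}(d), $Q(\xi(\theta))=Q(\xi^\infty(\theta))+o_p(1)$ uniformly in $\theta$. By the same lemmas, $Q(\xi^\infty(\theta))$ has a non-random modulus of continuity in $\theta$. Lemma~\ref{lem:regions} applies to $\xi^\infty(\theta)$, and $F_1=0$ exactly when $\theta\in\Theta_I$. This proves the first claim.

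A finite cover now shows that $Q(\xi(\theta))$ is bounded away from zero wpa1 on every compact set disjoint from $\Theta_I$. Since $\theta^0\in\Theta_I$, we have $Q(\xi(\tilde\theta))\le Q(\xi(\theta^0))=o_p(1)$. The second claim follows.

\emph{Part (b).} Let $\theta\in\Theta_I$. By Assumption~\ref{ass:con}(iii), there is a value of $(\lambda,f)$ for which $y\mapsto\E_\omega h_\theta(y\circ\zeta,f)$ is constant on an open set. This function is real analytic on $\R^K$, because $h_\theta(\cdot,f)$ is real analytic and $\zeta$ is bounded. So it is constant everywhere.

Its Taylor coefficients at zero are those of $h_\theta(\cdot,f)$, multiplied by strictly positive moments of $\zeta$. Hence $h_\theta(\cdot,f)$ is constant. The constant is $h_\theta(0,f)=0$.

Put $c=\beta-\beta^0$, and let $\mathcal D$ and $\mathcal D^0$ belong to $(m_f,G)$ and $(m_f,G^0)$. We have shown that $\psi(x;m_f,G)=\psi(x;m_f,G^0)-x'c$. This implies $\mathcal D(v)=\mathcal D^0(v+c)$, and thus
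\[
\int\frac{\exp(x'(v+c))}{\mathcal D^0(v+c)}\,dG(v)=\int\frac{\exp(x'v)}{\mathcal D^0(v)}\,dG^0(v)\qquad\text{for all }x .
\]
By uniqueness of Laplace transforms, $G^0$ is $G$ shifted by $c$. Both have mean zero, so $c=0$ and $G=G^0$.
\end{proof}

\subsection{Proof of Limiting Distribution}

We use four facts about a smooth function $S$ of a standard normal vector.
\begin{itemize}
\item[(G1)] $\operatorname{Var}S\le\E\|\nabla S\|^2$ (the Poincar\'e inequality).
\item[(G2)] If $S$ is $L$-Lipschitz, then $S-\E S$ is sub-Gaussian with variance proxy $L^2$.
\item[(G3)] If $S$ is centered and $L$-Lipschitz, there is a vector field $\chi$ with $\|\chi\|\le L$ such that $\E(SS^*)=\E(\chi'\nabla S^*)$ for all Lipschitz $S^*$ (the Gaussian covariance identity).
\item[(G4)] If $S$ has a finite fourth moment, its total variation distance from the normal law with the same mean and variance is at most
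\[
2\sqrt5\,(\E\|\nabla S\|^4)^{1/4}(\E\|\nabla^2S\|^4)^{1/4}/\operatorname{Var}S
\]
(Chatterjee, 2009, Theorem~2.2).
\end{itemize}

\begin{proof}[\bf Proof of Theorem~\ref{th:clt}]
Expectations are conditional on $\cC$, on the event in Assumption~\ref{ass:clt}(ii). By Assumption~\ref{ass:clt}(i), gradients with respect to the normal vectors are bounded by $C$ times gradients with respect to $(e,V_1,\dots,V_M)$.

\emph{Part 1: preliminary rates.} Assumption~\ref{ass:clt}(ii) makes the entries of $\Gamma$ bounded, and $\|\Gamma\|_*\le CT$. By Lemmas~\ref{lem:bounds}(a) and~\ref{lem:loo}, the Step~1 objective at $\theta^0$ is $O_p(T^{-1/2})$. The same then holds at $\theta_1$. The proof of Theorem~\ref{th:con} gives $\theta_1\to_p\theta^0$. Since $\|Z_m\|_F\le CT$,
\begin{equation}\label{taylor}
\mathcal M(\xi(\theta)-\xi)=-\Pi(\theta^0)(\theta-\theta^0)+O_p(\|\theta-\theta^0\|^2).
\end{equation}
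The rank condition gives $\theta_1-\theta^0=O_p(T^{-1/2})$. Hence $\widehat\Lambda\Pi(\theta^0)=I+O_p(T^{-1/2})$ and $\widehat\Lambda\to_p\Lambda$.

Now $\|\xi(\theta_1)-\Gamma\|=O_p(\sqrt T)$. By Weyl's inequality, exactly $R$ singular values are removed wpa1. Then \eqref{nuc}, \eqref{taylor} and Lemma~\ref{lem:loo} give $\theta_2-\theta^0=O_p(1/T)$.

\emph{Part 2: expansion.} Let $E_2=\xi(\theta_2)-\xi$ and $E=e+E_2$, so that $\|E_2\|_F=O_p(1)$. Let $P^*$ and $\tilde P^*$ be the estimated projectors, which have rank $R$ wpa1. Then
\[
\widehat e=(I-P^*)(\Gamma+E)=(I-P^*)(\Gamma+E)(I-\tilde P^*),\qquad \|\widehat e\|\le\|E\|.
\]
Thus $\|(I-P^*)\Gamma\|\le2\|E\|$, and therefore $\|P^*-P\|=O_p(T^{-1/2})$. The same holds for the row space.

Writing $\Gamma=\Gamma\Gamma^+\Gamma$ with the pseudoinverse $\Gamma^+$ shows that $\|(I-P^*)\Gamma(I-\tilde P^*)\|=O_p(1)$. So $\widehat e-(I-P)E(I-\tilde P)$ has bounded rank and norm $O_p(1)$. The same is true of $Pe\tilde P$, $PE_2$ and $E_2\tilde P$. Consequently
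\begin{equation}\label{ehat}
\widehat e=e+E_2-Pe-e\tilde P+N,\qquad\|N\|_*=O_p(1).
\end{equation}
Inserting this in Step~3 and using \eqref{taylor},
\begin{equation}\label{lin}
JT(\widehat\theta-\theta^0)=\widehat\Lambda\,\big(\ip{Z_m}e+\widehat b_m-\ip{Z_m}{Pe+e\tilde P}\big)_{m\le M}+O_p(\sqrt T).
\end{equation}

\emph{Part 3: bias.} Fix $m$ and $\eta$, and drop them from the notation. Differentiating $H$ with respect to $x_{jt}$ gives
\[
\partial B_{j't}=A_{j'j}\tilde a_t-B_{j't}B_{jt},\qquad \partial a_{j'}=-2A_{j'j}B_{j't},\qquad \partial\tilde a_t=-2\tilde a_tB_{jt}.
\]
With \eqref{closed}, this yields
\[
\frac{\partial U_{j't}}{\partial V_{jt}}=\frac{A_{j'j}\tilde a_t}{a_{j'}\tilde a_t+B_{j't}^2}+u_{j't}B_{jt}
=\frac{A_{j'j}}{a_{j'}}+O(|A_{j'j}|B_{j't}^2)+u_{j't}B_{jt}.
\]
Therefore
\[
\sum_{j,t}\Big|\frac{\partial(PU)_{jt}}{\partial V_{jt}}-k_j\Big|\le C\|P\|_F\|A\|_F+\|Pu\|_F\|B\|_F\le C\sqrt T .
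\]
Apply (G3) to each $e_{jt}$. This gives $\E\ip{PU}e=\E\sum_{j,t}k_j\tau_{jt}+O(\sqrt T)$. The variables $\tau_{jt}=\chi_{jt}'\nabla V_{jt}$ are bounded and independent, with means $\sigma_{jt}=\E e_{jt}V_{jt}$.

Next, $\sum_jk_j^2\le\max_jP_{jj}\,\|P\diag(a)^{-1}A\|_F^2\le C/T$. Put $S_0=\sum_{j,t}k_j\sigma_{jt}$. By the Cauchy--Schwarz inequality over $j$, both $\sum_{j,t}k_j\tau_{jt}$ and $\sum_{j,t}k_je_{jt}V_{jt}$ are within $O(\sqrt T)$ of $S_0$ in $L^1$.

The gradient of $\ip{PU}e$ has norm at most $C(\|PU\|_F+\|Pe\|_F)$, whose second moment is $O(T)$. Also $S_0=\Tr[\diag(\sum_t\sigma_{jt})P\diag(a)^{-1}A]$ has a gradient of norm at most $CT\|P\|_FT^{-1/2}$. By (G1), both are within $O_p(\sqrt T)$ of their means. Hence
\[
\ip U{Pe}=\sum_{j,t}k_je_{jt}V_{jt}+O_p(\sqrt T).
\]

The estimated weights satisfy $\sum_j|\widehat k_j-k_j|\le C\|P^*-P\|_*=O_p(T^{-1/2})$, so $\sum_j\widehat k_j^2=O_p(1/T)$. Also $\|\widehat e-e\|_F=O_p(\sqrt T)$. Replacing $k$ by $\widehat k$, and then $e$ by $\widehat e$, thus changes the sum by $O_p(\sqrt T)$.

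Formula \eqref{closed} is symmetric in rows and columns, so the same argument applies to $\ip U{e\tilde P}$. We conclude that $\widehat b_m=\ip{Z_m}{Pe+e\tilde P}+O_p(\sqrt T)$.

\emph{Part 4: normality.} Let $S=\sum_mc_m\ip{Z_m}e$ for a fixed $c\ne0$. It is centered, and its variance is of order $T^2$. By Lemma~\ref{lem:bounds}, its gradient with respect to $(e,V_1,\dots,V_M)$ has norm $O(T)$, and its Hessian has spectral norm $O(\sqrt T)$.

Passing to the normal vectors adds a block diagonal term to the Hessian. Its norm is at most
\[
C\max_{m,i}\big(|Z_{m,i}|+|\ip{\partial_iZ_m}e|\big),\qquad \partial_iZ_m=\partial Z_m/\partial V_{m,i}.
\]
We have $|Z_{m,i}|\le C\sqrt T$. Each $\ip{\partial_iZ_m}e$ is centered, since $\partial_iZ_{m,l}$ does not depend on cell $l$. It is also $C\sqrt T$-Lipschitz, by Lemma~\ref{lem:bounds}(b)--(c). By (G2), the maximum is $O(\sqrt{T\log T})$ in $L^4$.

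The bound in (G4) is therefore $O(\sqrt{\log T/T})$, and $\sqrt{JT}\mathcal M(e)\to_d\mathcal N(0,\Omega)$. Together with \eqref{lin} and Part~3, this gives the limiting distribution.

\emph{Part 5: variance estimation.} Let $S_1$ be the right side of \eqref{Omegahat} with $e$ in place of $\widehat e$. By Lemma~\ref{lem:bounds}(b), $\|D_m\|\le C$ and $\|D_m\|_F\le CT$. By Lemma~\ref{lem:bounds}(c), the matrix with entries $\nabla_lZ_{m,i}-V_{m,l}D_{m,il}$ has columns of norm $O(T^{-1/2})$. Its Frobenius norm is thus $O(\sqrt T)$. Comparing with \eqref{cov},
\[
\E S_1=\E\ip{Z_m}e\ip{Z_n}e+O(T^{3/2}).
\]

The gradient of $S_1$ is $O(T^{3/2})$. For the first term of $S_1$, this follows from $\max_i|Z_{m,i}|\le C\sqrt T$ and $\|Z_m\|_F\le CT$. The trace term is a bilinear form in $e\circ V_n$ and $e\circ V_m$, with matrix $D_m\circ D_n'$ of bounded spectral norm. Its dependence on $D_m$ and $D_n$ contributes at most $C\,JT\cdot T^{-1/2}$, by Lemma~\ref{lem:bounds}(c). Now (G1) gives $S_1/JT\to_p\Omega_{mn}$.

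Replacing $e$ by $\widehat e$ changes the bilinear form by $O_p(T^{3/2})$. For the first term, Hoeffding's inequality gives $\max_i|(Pe+e\tilde P)_i|^2=O_p(\log T/T)$. By \eqref{ehat}, $\sum_i(\widehat e_i-e_i)^2Z_{m,i}^2=O_p(T\log T)$. The Cauchy--Schwarz inequality shows that this term changes by $o_p(T^2)$. Hence $\widehat\Omega\to_p\Omega$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AIK} Angrist, J., Imbens, G., and Krueger, A. (1999). Jackknife instrumental variables estimation. \emph{Journal of Applied Econometrics}, 14:57--67.

\bibitem{AWZ} Armstrong, T., Weidner, M., and Zeleneev, A. (2023). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

\bibitem{BN} Bai, J. and Ng, S. (2010). Instrumental variable estimation in a data rich environment. \emph{Econometric Theory}, 26:1577--1606.

\bibitem{Berry} Berry, S. (1994). Estimating discrete-choice models of product differentiation. \emph{RAND Journal of Economics}, 25:242--262.

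\bibitem{BLP} Berry, S., Levinsohn, J., and Pakes, A. (1995). Automobile prices in market equilibrium. \emph{Econometrica}, 63:841--890.

\bibitem{BCHL} Borusyak, K., Chen, J., Hull, P., and Lei, L. (2026). Nonparametric identification of demand without exogenous product characteristics. arXiv:2512.23211.

\bibitem{Bres} Bresnahan, T. (1997). Comment. In \emph{The Economics of New Goods}. University of Chicago Press.

\bibitem{Chat} Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probability Theory and Related Fields}, 143:1--40.

\bibitem{Cov} \emph{A Covariance Structure Approach to Identification and Estimation in Short Linear Panel Regressions with Dynamics, Endogeneity, and Interactive Fixed Effects} (2026). arXiv:2612.21272.

\bibitem{DS} Dozier, R. B. and Silverstein, J. (2007). On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. \emph{Journal of Multivariate Analysis}, 98:678--694.

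\bibitem{GH} Griliches, Z. and Hausman, J. (1986). Errors in variables in panel data. \emph{Journal of Econometrics}, 31:93--118.

\bibitem{HK} Hansen, C. and Kozbur, D. (2014). Instrumental variables estimation with many weak instruments using regularized JIVE. \emph{Journal of Econometrics}, 182:290--308.

\bibitem{Haus} Hausman, J. (1997). Valuation of new goods under perfect and imperfect competition. In \emph{The Economics of New Goods}. University of Chicago Press.

\bibitem{HSJ} Hong, S., Su, L., and Jiang, T. (2023). Profile GMM estimation of panel data models with interactive fixed effects. \emph{Journal of Econometrics}, 235.

\bibitem{Lat} Lata{\l}a, R. (2005). Some estimates of norms of random matrices. \emph{Proceedings of the American Mathematical Society}, 133:1273--1282.

\bibitem{LST} Lu, Z., Shi, X., and Tao, J. (2023). Semi-nonparametric estimation of random coefficients logit model for aggregate demand. \emph{Journal of Econometrics}, 235.

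\bibitem{MaPing} Ma, J. and Ping, L. (2017). Orthogonal AMP. \emph{IEEE Access}, 5:2020--2033.

\bibitem{MSW} Moon, H. R., Shum, M., and Weidner, M. (2018). Estimation of random coefficients logit demand models with interactive fixed effects. \emph{Journal of Econometrics}, 206:613--644.

\bibitem{Rei} Reiers\o l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica}, 18:375--389.

\bibitem{Ver} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem{WN} Wu, H. and Nadakuditi, R. R. (2019). Free component analysis: Theory, algorithms and applications. arXiv:1905.01713.

\end{thebibliography}

\end{document}
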